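# On the limits of image space transformations for weighted sum scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a nondominated set the weighted sum approach can reach after strictly increasing transformations of the $m$ objectives. We consider nondominated sets that are graphs, over a cube, of $\mathcal C^{1,\alpha}$-functions with negative partial derivatives, so that all trade-offs are uniformly bounded. For $m\ge3$ and $0\le\alpha<1$ we construct such a set on which every component-wise strictly increasing transformation leaves almost all points unsupported. If the transformation has convex components or is a $\mathcal C^2$-diffeomorphism on an open box containing the set, the supported points have Hausdorff dimension at most $(m-1)\alpha$. This is optimal, since large $p$-th powers reach at least this dimension on every such graph. For $\mathcal C^1$-diffeomorphisms we obtain the bound $\max\{(m-1)\alpha,1+\alpha\}$, which is optimal if $(m-2)\alpha\ge1$. In contrast, $\mathcal C^\infty$-transformations that may have critical points always reach dimensions arbitrarily close to $m-1$.

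**Key words:** Transformation, multicriteria optimization, supportedness, compromise approach, Hausdorff dimension

## 1 Introduction

Consider a multiobjective optimization problem

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$

with $f:X\to\mathbb R^m$ and image set $Y=f(X)$. Replacing each $f_j$ by $\varphi_j\circ f_j$ with a strictly increasing $\varphi_j$ does not affect efficiency. It does affect which points are supported, that is, minimize a weighted sum. One may therefore hope to remove the nonconvexity of a problem by a suitable transformation $\Phi=(\varphi_1,\dots,\varphi_m)$.

Li [9] showed that large shifted $p$-th powers achieve this under assumptions which include smoothness of the nondominated set. Estimates for $p$ are given in [6], and exponential transformations are treated in [10]. Without smoothness, the points obtained from all $p$-th powers, the compromise solutions, are still dense in the nondominated set [4].

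Neussel and Stein [14] prove that the efficiency-preserving $\mathcal C^1$-diffeomorphisms between open boxes are component-wise. They show that proper efficiency is preserved if the derivatives $\varphi_j'$ lie between positive constants, and that the set of compromise solutions grows with $p$. They ask under which milder assumptions a finite $p$ yields all nondominated points. In [15] they identify, under a differentiability assumption, the transformations with convex components as those which also preserve supportedness, and they study transformations which create supported points. In [16] they weaken the assumptions under which weighted norms attain efficient points, and they bound the exponent needed to approximate points with a given trade-off bound.

These positive results leave open what a transformation tailored to the problem could achieve. For two objectives it can achieve everything on a decreasing $\mathcal C^1$-curve, since the curve can be straightened. We show that for $m\ge3$ the whole method fails as soon as $\mathcal C^{1,1}$-regularity is weakened to $\mathcal C^{1,\alpha}$ with $\alpha<1$.

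We work with *fronts*, that is, with image sets which are graphs over a cube of $\mathcal C^1$-functions with negative partial derivatives. For $m\ge3$ and $0\le\alpha<1$, our results on the set of supported points are as follows. The convexity and diffeomorphism assumptions refer to an open box containing $Y$.

| Component-wise strictly increasing transformations | On every $\mathcal C^{1,\alpha}$-front, some transformation gives | On one $\mathcal C^{1,\alpha}$-front, all transformations give |
|---|---|---|
| convex, or $\mathcal C^2$-diffeomorphisms | dimension $\ge(m-1)\alpha$ | dimension $\le(m-1)\alpha$ |
| bi-Lipschitz, or $\mathcal C^1$-diffeomorphisms | dimension $\ge(m-1)\alpha$ | dimension $\le\max\{(m-1)\alpha,1+\alpha\}$ |
| arbitrary, or of class $\mathcal C^\infty$ | dimension arbitrarily close to $m-1$ | surface measure zero |

A single front serves for the whole last column, and it can be chosen arbitrarily $\mathcal C^{1,\alpha}$-close to a piece of a hyperplane. The last two rows show that the derivative bounds which secure proper efficiency in [14] can cost a large part of the attainable dimension.

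The closest results on dimensions known to us concern functions of one variable and involve no choice of transformation. Buczolich [2] shows that a generic $\mathcal C^{1,\alpha}$-function is convex only on sets of Hausdorff dimension at most $\alpha$; see also [1]. Sinai [17] and Molchan [12] determine the dimension of the set where a parabola plus integrated (fractional) Brownian motion touches its convex minorant. Our elementary lower bound $(m-1)\alpha$ uses the Hölder image argument found in [2].

The difficulty in our upper bounds is that $\Phi$ is chosen after the front and may be singular or discontinuous. We use a random perturbation which isolates minimizers, in the spirit of [13], and the shift property of exponential distributions, as in [7, 11]. We then compare the randomness of a function of several variables with the entropy of functions of one variable. This type of comparison goes back to work of Vitushkin and Kolmogorov on superpositions, see [8].

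The paper is structured as follows. Section 2 fixes the setting. Section 3 constructs large supported sets on arbitrary fronts, and Section 4 constructs the front with few supported points. Section 5 combines both and applies them to the compromise approach. Section 6 states what remains open.

## 2 Preliminaries

Throughout, $m\ge2$, $d:=m-1$, $[m]:=\{1,\dots,m\}$ and $X:=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm, $\dim$ for Hausdorff dimension and $\mathcal H^d$ for $d$-dimensional Hausdorff measure. For the standard facts on dimension used below we refer to [3].

**Definition 2.1.** *A front is a function $g\in\mathcal C^1(X)$ with $\partial_jg<0$ on $X$ for all $j\in[d]$. It is a $\mathcal C^{1,\alpha}$-front if $\nabla g$ is $\alpha$-Hölder continuous, where $\mathcal C^{1,0}:=\mathcal C^1$. The associated problem MOP has the objective $f(x)=(x,g(x))$.*

The map $f:X\to Y$ is bi-Lipschitz, so dimensions and null sets may be computed in $X$. Choose $\Lambda\ge1$ with

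$$1/\Lambda\le-\partial_jg\le\Lambda,\qquad j\in[d].\tag{2.1}$$

For $y,y'\in Y$ the mean value theorem gives $\sum_j\nu_j(y_j'-y_j)=0$ with some $\nu_j\in[1/\Lambda,\Lambda]$. With $K:=d\Lambda^2$ this implies

$$\|y'-y\|\le K\max_{j\in[m]}(y'_j-y_j).\tag{2.2}$$

Hence every point of $Y$ is properly nondominated in the sense of Geoffrion [5], with trade-off bound $K$.

**Definition 2.2.** *A monotone transformation is a map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ in which $\varphi_j$ is strictly increasing, but not necessarily continuous, on the $j$-th coordinate projection of $Y$. It is called*

*(a) nondegenerate, if the difference quotients of each $\varphi_j$ on this interval lie between two positive constants,*

*(b) tame, if in addition each $\varphi_j'$ agrees almost everywhere with a function of bounded variation.*

We extend the $\varphi_j$ to $\mathbb R$ with slope one when necessary. For $\mathcal C^1$-components, nondegeneracy is [14, Assumption 4.8]. Up to a permutation, every monotone $\mathcal C^1$-transformation in the sense of [14] between open boxes, the first of which contains $Y$, is nondegenerate by [14, Th. 3.8, Lem. 4.9]. It is tame if it is of class $\mathcal C^2$. Strictly increasing convex components on an open box containing $Y$ also give a tame transformation.

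**Definition 2.3.** *The supported set $S(\Phi)$ consists of all $y\in Y$ which minimize $\langle w,\Phi(\cdot)\rangle$ over $Y$ for some $w\in\mathbb R^m$ with positive entries.*

Admitting nonzero weight vectors with nonnegative entries would only add points of the null set $f(\partial X)$. Indeed, if $w_i=0<w_j$, then at any other point of $Y$ one can increase $y_i$ and decrease $y_j$ within $Y$ while keeping the remaining coordinates fixed.

**Example 2.4.** For $m=2$, the nondegenerate transformation with $\varphi_1=-g$ and $\varphi_2=\mathrm{id}$ maps $Y$ into the line $z_1+z_2=0$. Thus $S(\Phi)=Y$.

## 3 Large supported sets on arbitrary fronts

### 3.1 Power transformations

Fix a utopia point $a$, so that $a_j<y_j$ for all $y\in Y$ and $j\in[m]$. For $p\ge1$ let $\Phi^p$ be the tame transformation with components $(y_j-a_j)^p$. Then $S(\Phi^p)$ is the set of compromise solutions with exponent $p$ and positive weights. Part (b) of the next result is a version of Li's theorem [9], included only for comparison.

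**Proposition 3.1.** *Let $g$ be a $\mathcal C^{1,\alpha}$-front with $0\le\alpha\le1$. For all sufficiently large $p$ the following assertions hold.*

*(a) $\dim S(\Phi^p)\ge d\alpha$.*

*(b) If $\alpha=1$, then $S(\Phi^p)=Y$.*

*Proof.* For part (a) we may assume $\alpha>0$. Let $\bar y$ be the image of an interior point of $X$. By (2.2) there is $\kappa>0$ with $\max_j(y_j-a_j)/(\bar y_j-a_j)\ge1+\kappa$ on $f(\partial X)$. If $(1+\kappa)^p>m$, the weighted sum with $w_j=(\bar y_j-a_j)^{-p}$ is smaller at $\bar y$ than its minimum on $f(\partial X)$. This persists for nearby weights.

Normalize $w_m=1$. For all $(w_1,\dots,w_d)$ in a nonempty open set there is then an interior minimizer $x$, and it satisfies

$$w_j=-\partial_jg(x)\Big(\frac{g(x)-a_m}{x_j-a_j}\Big)^{p-1},\qquad j\in[d].$$

The right-hand side is $\alpha$-Hölder in $x$. Such a map increases dimension at most by the factor $1/\alpha$, which proves (a).

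For part (b), take $y=f(x)$ and $y'\in Y$. Put $t_j=(y_j'-y_j)/(y_j-a_j)>-1$, $b_m=y_m-a_m$ and $b_j=-\partial_jg(x)(y_j-a_j)$ for $j\in[d]$. Taylor's formula and (2.2) give $\sum_jb_jt_j\ge-C(\max_jt_j)^2$ with $C$ independent of $y,y'$. For $p\ge2$ and $t>-1$ we have

$$\frac{(1+t)^p-1}{p}\ge t+\frac{p-1}{2}\max\{t,0\}^2 .$$

The $b_j$ are bounded away from zero. So for large $p$ we get $\sum_jb_j((1+t_j)^p-1)\ge0$ for all $y,y'$. Thus $y$ is a minimizer for the weights $b_j(y_j-a_j)^{-p}$. □

### 3.2 Transformations with critical points

Staircase-like components are insensitive to small oscillations of the front. To exploit this we need a counting lemma.

**Lemma 3.2.** *Let $I$ be an interval of length $\gamma\in(0,1)$, and let the integer $N$ be sufficiently large in terms of $\gamma$. Divide a cube $Q\subseteq\mathbb R^d$ of side $\sigma$ into $N^{2d}$ congruent subcubes, and let $h\in\mathcal C^1(Q)$ satisfy $\|\nabla h-e_j\|_1\le1/2$. Then every row of subcubes in direction $e_j$ contains at least $\gamma N^2/16$ subcubes on which all values of $Nh/\sigma$ lie in $\mathbb Z+I$.*

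*Proof.* Along a row, the values of $Nh/\sigma$ at the $N^2$ centers increase in steps between $1/(2N)$ and $3/(2N)$. They thus traverse at least $N/4$ integer translates of the middle half of $I$, and each of these contains at least $\gamma N/4$ of the values. On a subcube, $Nh/\sigma$ differs from its central value by at most $3/(4N)\le\gamma/4$. □

**Theorem 3.3.** *For every front and every $s<d$ there is a monotone transformation with strictly increasing components in $\mathcal C^\infty(\mathbb R)$ and $\dim S(\Phi)\ge s$.*

*Proof.* Put $\gamma=1/(4m)$, let $N$ be a large integer, and fix an interior point $x^0$ of $X$. After scaling the first $d$ coordinates by positive factors, we may assume that

$$c(x):=x_1+\dots+x_d+g(x)$$

satisfies $\nabla c(x^0)=N^{-6}e_1$. The scaling turns $X$ into a box, and (2.2) remains valid with some $K$ independent of $N$. Choose $\rho\in(0,1)$ such that the ball of radius $\rho$ around $x^0$ lies in $X$ and $\|N^6\nabla c-e_1\|_1\le1/2$ holds on it. Put $D_l=\rho N^{-4l-1}$ for $l\ge1$. Let $E$ be the set of $x$ with $\|x-x^0\|\le\rho/2$ such that, for all $l\ge2$,

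$$x_j/D_l\in\mathbb Z+[-2\gamma,-\gamma]\ \ (j\in[d]),\qquad c(x)/D_l\in\mathbb Z+[-\tfrac12-\gamma,-\tfrac12].\tag{3.1}$$

*Step 1: the dimension of $E$.* Subdivide the cube of side $\rho$ around $x^0$ repeatedly, so that the cubes of generation $r$ have side $\rho N^{-2r}$. For $r=2l$, Lemma 3.2 with $h=x_j$, $j\in[d]$, applies to the first conditions in (3.1). These concern separate coordinates, so the counts multiply. For $r=2l-3$, the lemma with $h=N^6c$ applies to the last condition.

Hence every cube has at least $B=(\gamma/16)^dN^{2d}$ children on which the conditions assigned to its generation, if any, hold. The mass distribution principle gives $\dim E\ge\log B/\log N^2$. This is at least $s$ for large $N$.

*Step 2: a staircase.* Choose a nondecreasing $\chi\in\mathcal C^\infty(\mathbb R)$ with $\chi(t+1)=\chi(t)+1$ and $\chi=0$ on $[-1,-\gamma]$. Then $\chi(t)\ge\lceil t\rceil$ for all $t$. We claim that for $y=f(x)$ with $x\in E$, $y'=f(x')\in Y$ and $l\ge2$,

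$$\|y'-y\|<D_{l-1}\quad\Longrightarrow\quad\sum_{j=1}^m\chi(y_j'/D_l)\ge\sum_{j=1}^m\chi(y_j/D_l).\tag{3.2}$$

By (3.1) we can write $y_j/D_l=n_j-r_j$ with integers $n_j$, where $r_j\in[\gamma,2\gamma]$ for $j\in[d]$ and $\sum_{j=1}^mr_j\in[\frac12,\frac12+\gamma]$. It follows that $r_m\in[2\gamma,\frac12]$. So the right-hand sum in (3.2) equals $n:=\sum_jn_j$.

Moreover, $|c(x')-c(x)|\le\frac32N^{-6}D_{l-1}\le D_l/4$. Hence $\sum_jy_j'/D_l>n-1$, and the left-hand sum is at least $\sum_j\lceil y_j'/D_l\rceil\ge n$. This proves (3.2).

*Step 3: the transformation.* Put $\lambda_2=m$. For $l\ge3$ choose $0<\lambda_l\le D_l^{\,l}$ recursively so small that

$$m\sum_{l>k}\lambda_l(D_1/D_l+1)\le\tfrac13\min\{1,\lambda_k^2\}\qquad\text{for all }k\ge2.\tag{3.3}$$

The function $\theta(t)=\sum_{l\ge2}\lambda_l\chi(t/D_l)$ is of class $\mathcal C^\infty$. It increases by at least $\lambda_l$ over every interval of length $D_l$, so it is strictly increasing. Let $\varphi_j=e^\theta$ for all $j$.

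For $y\in f(E)$ use the weights $w_j=e^{-\theta(y_j)}$. Let $y'\in Y\setminus\{y\}$ and $\Delta_j=\theta(y_j')-\theta(y_j)$. We have to show $\sum_je^{\Delta_j}\ge m$.

If $\|y'-y\|\ge D_1$, then (2.2) gives $y_j'-y_j\ge D_1/K\ge D_2$ for some $j$. Hence $\Delta_j\ge m$, which suffices.

Otherwise $D_k\le\|y'-y\|<D_{k-1}$ for some $k\ge2$, and then $\max_j|\Delta_j|\ge\lambda_k$. Using (3.2) for $l\le k$ and (3.3) for $l>k$, we obtain $\sum_j\Delta_j\ge-\frac13\min\{1,\lambda_k^2\}$. The inequality $e^t\ge1+t+\frac13\min\{1,t^2\}$, valid on $\mathbb R$, now gives $\sum_je^{\Delta_j}\ge m$. Thus $f(E)\subseteq S(\Phi)$. □

## 4 A front with few supported points

### 4.1 A random perturbation

Fix $\alpha\in[0,1)$ and a $\mathcal C^{1,\alpha}$-front $g^0$. Choose $\Lambda$ such that $g^0$ satisfies (2.1) strictly, and an integer $R$ with $|g^0|<R-1$.

Put $\delta_k=2^{-k^2}$, and let $\eta_k$ be the largest integer power of $2$ not exceeding $k^{-4}\delta_k^{1+\alpha}$. As $k\to\infty$,

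$$\delta_{k-1}=\delta_k^{1+o(1)},\qquad\eta_k=\delta_k^{1+\alpha+o(1)},\qquad k!=\delta_k^{o(1)}.\tag{4.1}$$

Let $\mathcal Q_k$ be the family of closed dyadic cubes of side $\delta_k$ in $X$, and let $V_k$ be the set of their vertices. We also use the finer grid $\Gamma_k=X\cap\eta_k\mathbb Z^d$ and the weight sets $W=[1,2]^d$ and $W_k=W\cap\delta_k\mathbb Z^d$. For $w\in W$ we write

$$F_{\Phi,w}(x,t)=\sum_{j=1}^dw_j\varphi_j(x_j)+\varphi_m(t).$$

Take a nonnegative $\beta\in\mathcal C^\infty(\mathbb R^d)$ which vanishes outside $(-1,1)^d$ and whose integer translates sum to one. Let $\xi_{k,v}$, for $k\ge k_0$ and $v\in V_k$, be independent exponential random variables with mean one. Define

$$u_k(x)=\eta_k\sum_{v\in V_k}\xi_{k,v}\,\beta\Big(\frac{x-v}{\delta_k}\Big),\qquad g_k=g^0-\sum_{l=k_0}^ku_l.$$

On a cube of $\mathcal Q_k$ only the terms of $u_k$ belonging to its vertices can be nonzero.

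**Lemma 4.1.** *Let $\varepsilon>0$ and let $k_0$ be sufficiently large. With probability at least $1/2$, the $g_k$ converge to a $\mathcal C^{1,\alpha}$-front $g$ which satisfies (2.1), $|g|\le R-1$, $\|g-g^0\|_{\mathcal C^{1,\alpha}}<\varepsilon$ and*

$$0\le g_k-g\le\eta_k,\qquad k\ge k_0.\tag{4.2}$$

*Proof.* Since $|V_k|\le2^{2dk^2}$, the probability that $\xi_{k,v}>2dk^2$ for some $k$ and $v$ is at most $\sum_{k\ge k_0}(2/e)^{2dk^2}\le1/2$. Outside this event we have $0\le u_k\le2dk^2\eta_k$. The first derivatives of $u_k$ are then $O(k^{-2}\delta_k^\alpha)$ and the second derivatives are $O(k^{-2}\delta_k^{\alpha-1})$. Hence $\|u_k\|_{\mathcal C^{1,\alpha}}=O(k^{-2})$, and $g-g^0$ is arbitrarily small for large $k_0$. Finally, (4.2) follows from $\eta_{l+1}\le4^{-l}\eta_l$. □

### 4.2 Isolation of minimizers

Put $M=d\Lambda+4$. Let $F:X\times\mathbb R\to\mathbb R$ be strictly increasing in its last argument. We call a cube $P\in\mathcal Q_k$ with parent $Q\in\mathcal Q_{k-1}$ an *$F$-candidate* if

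$$\min_{x\in P\cap\Gamma_k}F(x,g_k(x)-M\eta_k)<\min_{x\in Q\cap\Gamma_k}F(x,g_k(x)+\eta_k).\tag{4.3}$$

The tolerance in (4.3) is a displacement of the front rather than an error in the value of $F$. For this reason the next lemma needs no regularity of $F$.

**Lemma 4.2.** *For all sufficiently large $k$, every such $F$ and every $Q\in\mathcal Q_{k-1}$, the conditional probability, given $g_{k-1}$, that $Q$ contains at least $k^4$ $F$-candidates is at most $2^{-k^3}$.*

*Proof.* Given $g_{k-1}$, the candidates in $Q$ are determined by $\xi=(\xi_{k,v})_{v\in V_k\cap Q}$. Give each child $P$ of $Q$ the score $\min_{x\in P\cap\Gamma_k}F(x,g_k(x)+\eta_k)$. Rank the children by increasing score, breaking ties in a fixed order.

Let $q=k^3$. For a set $\mathcal A$ of $q$ children, let $\Omega_{\mathcal A}$ be the set of nonnegative vectors $\xi$ for which all members of $\mathcal A$ are candidates. Let $\Omega'_{\mathcal A}$ be its translate obtained by adding $M+1$ to $\xi_{k,v}$ for each $v$ which is a vertex of some member of $\mathcal A$. At most $2^dq$ coordinates change, so the form of the exponential density gives

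$$\mathbb P(\Omega_{\mathcal A})\le e^{2^d(M+1)q}\,\mathbb P(\Omega'_{\mathcal A}).$$

The translation lowers $g_k$ by exactly $(M+1)\eta_k$ on the members of $\mathcal A$. It does not change $g_k$ on children which meet no member of $\mathcal A$. By (4.3), after the translation every member of $\mathcal A$ has a strictly smaller score than all those children.

At most $3^dq$ children meet a member of $\mathcal A$. So for $\xi\in\Omega'_{\mathcal A}$ the set $\mathcal A$ lies among the first $3^dq$ children in the ranking determined by $\xi$. Each $\xi$ therefore belongs to at most $2^{3^dq}$ of the sets $\Omega'_{\mathcal A}$.

Let $T$ be the number of candidates in $Q$. With $C=e^{2^d(M+1)}2^{3^d}$ we obtain

$$\mathbb E\binom Tq=\sum_{\mathcal A}\mathbb P(\Omega_{\mathcal A})\le C^q .$$

Since $\binom{kq}{q}\ge k^q$, Markov's inequality yields $\mathbb P(T\ge k^4)\le(C/k)^q$. This proves the assertion for $k\ge2C$. □

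### 4.3 Reduction to finitely many transformations

In this subsection all components are strictly increasing functions on $\mathbb R$, and tameness refers to the interval $[-R,R]$. We call $\Psi$ a *$k$-proxy* of $\Phi$ if

$$F_{\Phi,w}(x,t)\le F_{\Phi,w}(x',t')\quad\Longrightarrow\quad F_{\Psi,w}(x,t-\eta_k)\le F_{\Psi,w}(x',t'+\eta_k)\tag{4.4}$$

holds for all $w\in W_k$ and all $(x,t),(x',t')\in\Gamma_k\times[-R,R]$ at distance at most $(d\Lambda+1)\delta_{k-1}$.

**Lemma 4.3.** *There are nonrandom finite lists $\mathcal L_k$ and $\mathcal L'_k$ of monotone transformations with the following properties.*

*(a) $\log_2|\mathcal L_k|\le\delta_k^{-1-\alpha+o(1)}$, and every monotone transformation has a $k$-proxy in $\mathcal L_k$.*

*(b) $\log_2|\mathcal L'_k|\le\delta_k^{-\alpha+o(1)}$, and every tame $\Phi$ has a $k$-proxy in $\mathcal L'_k$ for all $k$ beyond a bound depending on $\Phi$.*

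*Proof.* For part (a) let $G=\Gamma_k\times([-R,R]\cap\eta_k\mathbb Z)$. Consider the differences $F_{\Phi,w}(z)-F_{\Phi,w}(z')$ with $w\in W_k$ and $z,z'\in G$. They are $H=2^{O(k^2)}$ linear forms in the $n=O(1/\eta_k)$ values of the $\varphi_j$ on $[-R,R]\cap\eta_k\mathbb Z$.

Any $H$ linear forms on $\mathbb R^n$ have at most $(2H+1)^n$ sign vectors. This follows by induction, because a new nonzero form increases the count by at most twice the number of sign vectors on its kernel. For each sign vector realized by a monotone transformation, put one such transformation into $\mathcal L_k$. Then $\log_2|\mathcal L_k|=O(k^2/\eta_k)$. If $\Psi$ has the same sign vector as $\Phi$, then (4.4) follows by rounding $t$ down and $t'$ up to multiples of $\eta_k$.

For part (b) put $\epsilon_k=\eta_k/(k\delta_{k-1})=\delta_k^{\alpha+o(1)}$. Let $\mathcal L'_k$ consist of all $\Psi$ whose components are continuous and piecewise affine, vanish at $0$, have slopes in $\epsilon_k\mathbb Z\cap(0,k]$, and have at most $k/\epsilon_k$ break points, all in $[-R,R]\cap\eta_k^3\mathbb Z$. Then $\log_2|\mathcal L'_k|=O(k^3/\epsilon_k)$.

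Let $\Phi$ be tame. For some $C$, each $\varphi'_j$ has a version on $[-R,R]$ with values in $[1/C,C]$ and total variation at most $C$. Split $[-R,R]$ into at most $C/\epsilon_k+1$ intervals on which $\varphi_j'$ oscillates by at most $\epsilon_k$. On each of them replace $\varphi_j'$ by its supremum, rounded up to a multiple of $\epsilon_k$. Then round the break points to multiples of $\eta_k^3$ and integrate.

For large $k$ this gives some $\Psi\in\mathcal L'_k$ with slopes at least $1/C$. Over subintervals of $[-R,R]$ of length at most $(d\Lambda+1)\delta_{k-1}$, the increments of $\varphi_j$ and $\psi_j$ differ by

$$O(\epsilon_k\delta_{k-1}+\eta_k^3/\epsilon_k)=o(\eta_k).$$

The two displacements in (4.4) gain at least $2\eta_k/C$. So (4.4) holds for large $k$. □

We call $Q\in\mathcal Q_{k-1}$ *$\Psi$-crowded* if, for some $w\in W_k$, it contains at least $k^4$ $F_{\Psi,w}$-candidates.

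**Lemma 4.4.** *Almost surely the following holds for all large $k$. The number of $\Psi$-crowded cubes in $\mathcal Q_{k-1}$ is at most $\delta_k^{-1-\alpha+o(1)}$ for every $\Psi\in\mathcal L_k$, and at most $\delta_k^{-\alpha+o(1)}$ for every $\Psi\in\mathcal L'_k$. The terms $o(1)$ do not depend on $\Psi$.*

*Proof.* Condition on $g_{k-1}$ and fix $\Psi$. By Lemma 4.2 a cube is crowded with probability at most $|W_k|2^{-k^3}$. These events are independent for pairwise disjoint cubes. Among any $2^dn$ cubes there are $n$ pairwise disjoint ones, as one sees by sorting the cubes by the parities of their positions. For large $k$, the probability of at least $2^dn$ crowded cubes is thus at most

$$\big(|\mathcal Q_{k-1}|\,|W_k|\,2^{-k^3}\big)^n\le2^{-n}.$$

Take $n=\lceil\log_2|\mathcal L_k|\rceil+k$. Then the probability that some $\Psi\in\mathcal L_k$ has at least $2^dn$ crowded cubes is at most $2^{-k}$. The same argument applies to $\mathcal L'_k$. The Borel–Cantelli lemma and Lemma 4.3 complete the proof. □

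### 4.4 The size of the supported set

From now on we fix a realization for which the conclusions of Lemmas 4.1 and 4.4 hold. All remaining arguments are deterministic.

For a monotone transformation $\Phi$, let $E(\Phi)$ be the set of points which minimize $x\mapsto F_{\Phi,w}(x,g(x))$ over $X$ for some $w\in W$. For $\tau\in(\alpha,1)$ we call $x\in X$ *$\tau$-balanced* if, for all sufficiently large $k$,

$$\delta_k^\tau\sum_{j=1}^d\big(\varphi_j(x_j+\delta_{k-1})-\varphi_j(x_j-\delta_{k-1})\big)\le\varphi_m(g(x))-\varphi_m(g(x)-\eta_k).\tag{4.5}$$

At such a point, an error $\delta_k^\tau$ in the weights can be compensated locally by a displacement $\eta_k$ of the front.

**Lemma 4.5.** *The $\tau$-balanced points of $E(\Phi)$ form a set of dimension at most $\max\{d\tau,1+\alpha\}$. If $\Phi$ is tame, the dimension is at most $d\tau$.*

*Proof.* In general, choose $k$-proxies $\Psi_k\in\mathcal L_k$ of $\Phi$ and put $b=1+\alpha$. In the tame case, choose them in $\mathcal L'_k$ for large $k$ and put $b=\alpha$.

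Let $Z$ be the set of points which lie in a $\Psi_k$-crowded cube of $\mathcal Q_{k-1}$ for infinitely many $k$. By (4.1), the series $\sum_k\delta_k^{-b+o(1)}\delta_{k-1}^s$ converges for every $s>b$. So Lemma 4.4 gives $\dim Z\le b$.

For large $i$, let $E_i$ be the set of $x\in E(\Phi)$ which, for all $k>i$, satisfy (4.5) and lie in no $\Psi_k$-crowded cube of $\mathcal Q_{k-1}$. The sets $Z$ and $E_i$ cover all $\tau$-balanced points of $E(\Phi)$. It remains to prove $\dim E_i\le d\tau$.

*Claim.* Let $x\in E_i$ be a minimizer for $w\in W$, let $k>i$, and let $\hat w\in W_k$ satisfy $\|\hat w-w\|\le\delta_k^\tau$. Then every $P\in\mathcal Q_k$ containing $x$ is an $F_{\Psi_k,\hat w}$-candidate.

To see this, let $Q$ be the parent of $P$ and let $x'\in Q\cap\Gamma_k$. The minimality of $x$ and (4.5) give

$$F_{\Phi,\hat w}(x,g(x))-F_{\Phi,\hat w}(x',g(x'))\le\sum_{j=1}^d(\hat w_j-w_j)\big(\varphi_j(x_j)-\varphi_j(x_j')\big)\le\varphi_m(g(x))-\varphi_m(g(x)-\eta_k).$$

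Round all coordinates of $x$ down to obtain $\tilde x\in P\cap\Gamma_k$. Then $F_{\Phi,\hat w}(\tilde x,g(x)-\eta_k)\le F_{\Phi,\hat w}(x',g(x'))$. By (4.4) and $g\le g_k$,

$$F_{\Psi_k,\hat w}(\tilde x,g(x)-2\eta_k)\le F_{\Psi_k,\hat w}(x',g_k(x')+\eta_k).$$

By (2.1) and (4.2) we have $g(x)-2\eta_k\ge g_k(\tilde x)-(d\Lambda+3)\eta_k>g_k(\tilde x)-M\eta_k$. This yields (4.3) and proves the claim.

Now let $n>i$ and cover $W$ by $O(\delta_n^{-d\tau})$ subcubes $B$ of side at most $\delta_n^\tau/2$. Let $E_i(B)$ consist of the points of $E_i$ which are minimizers for some $w\in B$. Since $\tau<1$ and $i$ is large, for each $k$ with $i<k\le n$ there is a single $\hat w\in W_k$ within distance $\delta_k^\tau$ of all points of $B$.

A cube of $\mathcal Q_{k-1}$ which meets $E_i(B)$ is not $\Psi_k$-crowded. By the claim, fewer than $k^4$ of its children meet $E_i(B)$. By induction, at most $|\mathcal Q_i|(n!)^4$ cubes of $\mathcal Q_n$ meet $E_i(B)$. Summing over $B$ and using (4.1), we cover $E_i$ by $\delta_n^{-d\tau+o(1)}$ cubes of side $\delta_n$. Letting $n\to\infty$ gives $\dim E_i\le d\tau$. □

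For a singular function $\varphi_m$ the right-hand side of (4.5) may be extremely small. The next lemma shows that, with at least three objectives, supportedness rules this out almost everywhere.

**Lemma 4.6.** *Let $\tau\in(\alpha,1)$. Then the following assertions hold.*

*(a) If $\Phi$ is nondegenerate, every point of $X$ is $\tau$-balanced.*

*(b) If $m\ge3$ and $\Phi$ is any monotone transformation, all points of $E(\Phi)$ outside a Lebesgue null set are $\tau$-balanced.*

*Proof.* In part (a), the left-hand side of (4.5) is $\delta_k^{1+\tau+o(1)}$ and the right-hand side is $\delta_k^{1+\alpha+o(1)}$.

For part (b) write $E=E(\Phi)$. Let $x^0$ be an interior point of $X$ which is a Lebesgue density point of the closure of $E$, and such that $\varphi_j$ has a finite derivative at $x_j^0$ for each $j\in[d]$. This excludes only a null subset of $E$. At $x^0$ the left-hand side of (4.5) is at most $\delta_k^{1+\tau+o(1)}$. With $z^0=g(x^0)$, we need a lower bound for

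$$J(r):=\varphi_m(z^0)-\varphi_m(z^0-r)>0.$$

Compare a point $x\in E$ with $x+\Lambda he_1$ and with $x-he_1$, where $h>0$ and both points lie in $X$. Minimality, (2.1) and $1\le w_1\le2$ yield

$$\varphi_m(g(x))-\varphi_m(g(x)-h)\le2\big(\varphi_1(x_1+\Lambda h)-\varphi_1(x_1)\big),\tag{4.6}$$

$$\varphi_1(x_1)-\varphi_1(x_1-h)\le\varphi_m(g(x)+\Lambda h)-\varphi_m(g(x)).\tag{4.7}$$

Fix an integer $n>5\Lambda^2$ and put $t=r/n$. For all small $r$, every axis-parallel square of side $t$ with center within distance $2r$ of $(x_1^0,z^0)$ contains a point $(x_1,g(x))$ with $x\in E$ and $\|x-x^0\|=O(r)$. Indeed, since $d\ge2$, we can change first $x_1^0$ and then $x_2^0$ by $O(r)$ to obtain a point $\bar x$ for which $(\bar x_1,g(\bar x))$ is the center. By the density property, $\bar x$ has distance $o(r)$ from $E$, uniformly over these squares.

Put $A=\varphi_1(x_1^0+3\Lambda t)-\varphi_1(x_1^0)$. For $z\in[z^0-r,z^0]$ choose such an $x\in E$ with $x_1\in[x_1^0,x_1^0+t]$ and $g(x)\in[z,z+t]$. Then (4.6) with $h=2t$ gives

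$$\varphi_m(z)-\varphi_m(z-t)\le2A.$$

Summing over $z=z^0-it$, $i=0,\dots,n-1$, we get $J(r)\le2nA$.

Next choose such an $x\in E$ with $x_1-x_1^0\in[3\Lambda t,3\Lambda t+t]$ and $g(x)-z^0\in[-5\Lambda^2t,-5\Lambda^2t+t]$. Then (4.7) with $h=4\Lambda t$ gives $A\le J(5\Lambda^2t)$. Altogether,

$$J(r)\le2n\,J(5\Lambda^2r/n)\qquad\text{for all small }r.$$

Iteration and the monotonicity of $J$ yield $J(r)\ge c\,r^{\kappa}$ for small $r$, where $c>0$ and $\kappa=\log(2n)/\log(n/(5\Lambda^2))$. Since $\kappa\to1$ as $n\to\infty$, we can choose $n$ with $\kappa(1+\alpha)<1+\tau$. The right-hand side of (4.5) is $J(\eta_k)\ge\delta_k^{\kappa(1+\alpha)+o(1)}$, so $x^0$ is $\tau$-balanced. □

**Theorem 4.7.** *Let $m\ge2$, $0\le\alpha<1$ and $\varepsilon>0$. For every $\mathcal C^{1,\alpha}$-front $g^0$ there is a $\mathcal C^{1,\alpha}$-front $g$ with $\|g-g^0\|_{\mathcal C^{1,\alpha}}<\varepsilon$ for which the following assertions hold simultaneously.*

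*(a) If $m\ge3$, then $\mathcal H^{m-1}(S(\Phi))=0$ for every monotone transformation $\Phi$.*

*(b) $\dim S(\Phi)\le\max\{(m-1)\alpha,\,1+\alpha\}$ for every nondegenerate $\Phi$.*

*(c) $\dim S(\Phi)\le(m-1)\alpha$ for every tame $\Phi$.*

*Proof.* Take the front $g$ fixed above. A positive weight vector can be normalized to $w_m=1$, and each other entry is then an integer power of $2$ times a number in $[1,2]$. Hence $S(\Phi)$ is a countable union of sets $f(E(\widetilde\Phi))$, where $\widetilde\Phi$ arises from $\Phi$ by scaling the components. Scaling preserves nondegeneracy and tameness. So it suffices to prove the assertions for the sets $E(\Phi)$.

Parts (b) and (c) follow from Lemmas 4.5 and 4.6(a) by letting $\tau$ decrease to $\alpha$. For part (a) fix any $\tau\in(\alpha,1)$. Since $d\ge2$, we have $\max\{d\tau,1+\alpha\}<d$. So the $\tau$-balanced points of $E(\Phi)$ form a null set by Lemma 4.5. The remaining points form a null set by Lemma 4.6(b). □

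Example 2.4 shows that $m\ge3$ is necessary in part (a).

## 5 Sharp values and the compromise approach

For a class $\mathcal T$ of monotone transformations, the dimension that can be guaranteed on $\mathcal C^{1,\alpha}$-fronts is

$$\mathfrak d(\mathcal T):=\inf_g\ \sup_{\Phi\in\mathcal T}\ \dim S(\Phi),$$

where $g$ ranges over all such fronts.

**Corollary 5.1.** *For $m\ge2$ and $0\le\alpha<1$ the following assertions hold.*

*(a) $\mathfrak d(\mathcal T)=(m-1)\alpha$ for every class of tame transformations which contains the power transformations.*

*(b) For the class of nondegenerate transformations, $(m-1)\alpha\le\mathfrak d(\mathcal T)\le\max\{(m-1)\alpha,1+\alpha\}$. The two bounds agree if $(m-2)\alpha\ge1$.*

*(c) $\mathfrak d(\mathcal T)=m-1$ for the class of all monotone transformations, and also for those with $\mathcal C^\infty$-components.*

*Proof.* Parts (a) and (b) combine Proposition 3.1(a) with Theorem 4.7. Part (c) is Theorem 3.3. □

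In the worst case, convex transformations and $\mathcal C^2$-diffeomorphisms tailored to the problem therefore reach no larger dimension than $p$-th powers.

**Corollary 5.2.** *Let $m\ge3$, $0\le\alpha<1$ and $K>m-1$. There is a $\mathcal C^{1,\alpha}$-front all of whose points are properly nondominated with trade-off bound $K$, and which has the following properties.*

*(a) For every utopia point, the set $\bigcup_{1\le p<\infty}S(\Phi^p)$ of all compromise solutions with positive weights has dimension exactly $(m-1)\alpha$.*

*(b) The upper image set $\Phi(Y)+[0,\infty)^m$ is nonconvex for every monotone transformation $\Phi$.*

*Proof.* Apply Theorem 4.7 to $g^0(x)=-x_1-\dots-x_d$. For small $\varepsilon$ the resulting front satisfies (2.1) with some $\Lambda$ such that $d\Lambda^2\le K$. So (2.2) gives the trade-off bound.

By [14, Th. 5.6] we have $S(\Phi^{p_1})\subseteq S(\Phi^{p_2})$ for $1\le p_1<p_2<\infty$. The union in part (a) may thus be taken over integers $p$, and the assertion follows from Proposition 3.1(a) and Theorem 4.7(c).

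If an upper image set were convex, every point of $\Phi(Y)$, being nondominated, would have a supporting hyperplane with a nonzero nonnegative normal. By the remark after Definition 2.3, $S(\Phi)$ would contain $Y\setminus f(\partial X)$. This contradicts Theorem 4.7(a). □

## 6 Conclusions

For fronts with at least three objectives, $\mathcal C^{1,1}$ is the exact threshold in the Hölder scale for convexification by component-wise transformations. At this regularity a finite power supports every point. Below it there are fronts, arbitrarily close to a hyperplane, on which no such transformation supports a set of positive measure. Sufficient conditions of the kind requested in [14] therefore cannot rest on bounded trade-offs and a Hölder exponent $\alpha<1$ of the normal alone, even if the $p$-th power is replaced by an arbitrary strictly increasing transformation of each objective.

Two questions remain open. For $m\ge3$ and $(m-2)\alpha<1$, we have located the guaranteed dimension for nondegenerate transformations only between $(m-1)\alpha$ and $1+\alpha$. We also have not determined whether, on every front, a single transformation attains the dimension $m-1$ approached in Theorem 3.3.
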